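# Learning optimal tree-augmented dynamic Bayesian networks faster than exhaustive search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monteiro, Vinga and Carvalho showed that an optimal tree-augmented dynamic Bayesian network, with $n$ attributes and at most $p$ past parents per node, can be learnt from $N$ observations in time $O(n^{p+3}N)$. Their algorithm scores all $\Theta(n^{p+2})$ candidate families. We show that the exact optimum can be found without doing so. For $N\le c\log n$, we give a randomized algorithm with running time $n^{p+2-\Omega(1/(c\log^2c))}$, and a second algorithm whose exponent is sublinear in $p$. For $N$ up to about $n^{(p+2)/4}$, time $n^{p+2+o(1)}$ suffices, and we prove that this exponent is optimal under the $(p+2)$-orthogonal vectors conjecture. Finally, we prove an unconditional equivalence: a saving in the exponent that does not depend on $c$ is possible for the learning problem if and only if it is possible for $(p+2)$-orthogonal vectors.

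## 1 INTRODUCTION

A longitudinal study records the same $n$ attributes at successive instants. A dynamic Bayesian network (DBN) models such data by giving each attribute parents in the preceding time-slice and in its own. In a tree-augmented DBN (tDBN), an attribute has at most $p$ parents of the first kind and at most one of the second.

Monteiro et al. (2015) proved that an optimal tDBN can be found in time $O(n^{p+3}r^{p+2}N)$, where $r$ bounds the number of states and $N$ is the number of observations. The exponent of $n$ matters most when attributes are many and observations few. The gene expression series they use, for example, has 4028 genes and 67 time steps, and they analyse eleven of the genes. This paper studies how far the exponent can be lowered while keeping exact optimality.

### 1.1 RELATED WORK

The tDBN algorithm follows Chow and Liu (1968) and Heckerman et al. (1995). It computes the weight of every intra-slice arc and then extracts an optimal branching. Sousa and Carvalho (2018) enlarge the search space, but they start from an optimal tDBN and so inherit its cost. Reading only the relevant data columns reduces that cost to $O(n^{p+2}N)$. We know of no earlier exact algorithm that goes below $n^{p+2}$, and of no matching lower bound.

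Several of our tools come from fine-grained complexity. Matrix multiplication was used for small dominating sets by Eisenbrand and Grandoni (2004), and Pătraşcu and Williams (2010) combined it with a conditional lower bound. Alman and Williams (2015) used probabilistic polynomials to find Hamming nearest neighbours in subquadratic time. Chen and Williams (2019) reduced exact inner product problems to orthogonal vectors by guessing partial counts.

Undirected spanning trees have long been reduced to closest pair problems (Agarwal et al., 1991). Directed branchings are harder to treat in this way, since their contractions may form one long sequential chain. Our remedy looks ahead with short neighbour lists, an idea also found in parallel graph search (Spencer, 1997).

We also use two advances of 2026. One is the new bound on rectangular matrix multiplication (Uznański, 2026; Amanov et al., 2026), which extends OpenAI's bound $\omega\le9/4$. The other is the counting version (arXiv:2612.34699) of the refutation of the exponential time hypothesis announced by OpenAI and Anthropic (see Alman et al., 2026). In view of that refutation, we base our lower bound directly on orthogonal vectors.

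### 1.2 OUR APPROACH

The score of a family depends only on its child and its contingency table, and few observations admit few tables. We therefore ask whether a given table occurs anywhere in a large group of families, which can be cheaper than inspecting the group. Our main algorithmic step shows that a small number of these questions determines an optimal branching. Our main hardness step encodes orthogonal vectors in the likelihood of binary data.

Write $k=p+2$ and $\kappa=\lfloor k^2/4\rfloor/k\approx k/4$. The bounds below are for exact optimization, with $\eta>0$ arbitrary.

| Observations | Running time | Source |
|---|---|---|
| any $N$ | $O(Nn^{k+1})$ | Monteiro et al. (2015) |
| $N\le c\log n$ | $n^{k-\Omega(1/(c\log^2c))}$, randomized | Theorem 2 |
| $N\le c\log n$ | $n^{O(cp\log r/\sqrt{\log(p+2)})}$ | Theorem 3 |
| any $N$ | $O(n^{k+\eta}+Nn^{k-\kappa+\eta})$ | Theorem 4 |

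Theorem 4 is a direct application of matrix multiplication, and it is the bound that our hardness result matches.

Section 2 fixes notation and states the results we cite. Section 3 presents and analyses the algorithms. Section 4 proves the lower bound and the equivalence, and Section 5 concludes.

## 2 THEORETICAL BACKGROUND

We consider one transition, from $\boldsymbol X[t]$ to $\boldsymbol X[t+1]$, observed $N$ times. The data form a matrix with $N$ rows and $2n$ columns. The parameters $p\ge1$, $r\ge2$ and $c\ge2$ are fixed, and multiplicative constants may depend on them. Logarithms are binary, $\tilde O$ hides powers of $\log n$, and "with high probability" means with probability $1-n^{-\Omega(1)}$. We put $K=r^k$.

A tDBN assigns to each $X_i[t+1]$ a set $S\subseteq\boldsymbol X[t]$ with $|S|\le p$ and at most one parent $X_j[t+1]$, without creating a cycle. In the *spanning variant*, exactly one node has no intra-slice parent. Our results hold for both versions.

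A node and its parents form a *family*. We list the child first, then the intra-slice parent, then the members of $S$ by index. The *table* of the family counts the occurrences of each of its at most $K$ joint states. We assume that all attributes have $r$ states. Otherwise, one records the numbers of states in the table and treats the constantly many patterns separately.

The score of a network is a sum of local terms. As in the complexity analysis of Monteiro et al. (2015), these are computed from counts: the term of node $i$ is a function $\phi_i(C)$ of its table $C$. Evaluating, adding and comparing such terms has unit cost. This covers the K2 and BDeu scores, as well as the log-likelihood (LL) and minimum description length (MDL) scores. For a child $X$ with parents $\Pi$, the last two are

$$\phi^{LL}=-N\,H(X\mid\Pi),\qquad \phi^{MDL}=\phi^{LL}-\tfrac12(r-1)r^{|\Pi|}\log N,$$

where $H$ denotes empirical entropy.

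We use the following form of the algorithm of Edmonds (1967) for a maximum-weight arborescence (Tarjan, 1977). It maintains a partition of the non-root nodes into *classes*, initially singletons. While some class has no selected entering arc, it selects an arc of largest reduced weight entering that class from outside, breaking ties arbitrarily. The reduced weight is the original weight minus an offset that depends only on the head of the arc. When selected arcs close a cycle, the classes on that cycle are united. We regard this as a sequence of *merges* of two classes each. There are $O(n)$ selections and fewer than $n$ merges, and the optimum is recovered from the selected arcs alone.

Three further results are used as black boxes.

**Fact 1** (Alman and Williams, 2015, Section 3 and Lemma 2.1; Coppersmith, 1982).

(a) Let $f$ test whether the sum of $N$ bits equals a given value, and let $0<\varepsilon<1/4$. There is a random polynomial over $\mathbb F_2$, of degree $\Delta=O(\sqrt{N\log(1/\varepsilon)})$, that agrees with $f$ on each fixed input with probability at least $1-\varepsilon$. It can be sampled in time polynomial in $\sum_{h\le\Delta}\binom Nh$.

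(b) An $m\times m^{0.17}$ matrix and an $m^{0.17}\times m$ matrix over $\mathbb F_2$ can be multiplied in time $m^2\log^{O(1)}m$.

**Fact 2** (arXiv:2612.34699, Theorem 27, in the special case we need). Let $f_1,\dots,f_m$ be functions with values in $\mathbb Z/2^w\mathbb Z$, each given by a table over at most $B$ Boolean variables. The sum of $\prod_a f_a$ over all assignments to these variables can be computed with $2^{O(mB/\sqrt{\log(m+2)})}$ operations, counting ring operations at unit cost. The implied constant is absolute.

**Fact 3** (Uznański, 2026; Amanov et al., 2026, Theorem 1.2). Let $\omega(x,y,z)$ be the exponent of multiplying matrices with dimensions $n^x,n^y,n^z$, taken in any order. For $x\ge y\ge z\ge0$, it equals $x+y$ if $z(x+y)\le xy$. Otherwise it is at most $(xy+yz+zx)^2/(4xyz)$.

Facts 2 and 3 come from recent preprints. They are used only in Theorems 3 and 4, respectively.

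## 3 PROPOSED METHOD

Define a directed multigraph on $\{0,1,\dots,n\}$. The arc $0\to i$ has as weight the best score of $X_i[t+1]$ with no intra-slice parent. For $i,j\ge1$, there is an arc $j\to i$ of *type* $C$ and weight $\phi_i(C)$ whenever some set $S$, with $|S|\le p$, gives $(X_i[t+1],X_j[t+1],S)$ the table $C$. We allow loops, since they are never selected.

Each arborescence rooted at $0$ yields a tDBN whose score equals its weight, and each tDBN yields an arborescence of weight at least its score. It therefore suffices to find a maximum-weight arborescence. For the spanning variant, subtract a sufficiently large constant from the arcs leaving $0$. Apart from the parallel arcs, this is the reduction of Monteiro et al. (2015).

### 3.1 OPTIMAL STRUCTURE LEARNING FROM GROUP TESTS

Suppose that $N\le c\log n$. The number of types is then $W=O((N+1)^K)=\tilde O(1)$. Put $g=\lceil n^{1/5}\rceil$. We access the multigraph in two ways.

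- *Evaluating* a pair $(j,i)$ means trying every $S$ and storing all arcs $j\to i$, each with a witness $S$. This takes time $\tilde O(n^p)$.
- For node sets $I,J$ of size at most $g$, $\operatorname{Test}(J,I,C)$ asks whether some arc of type $C$ goes from $J$ to $I$.

The *tails* of $(i,C)$ are the nodes $j$ that have an arc $j\to i$ of type $C$. All these arcs have the same reduced weight, so Edmonds' algorithm needs only one tail outside the class of $i$. A random sample supplies one while the tails are spread over many classes. Shortly before the sample can fail, we *complete* $(i,C)$, by storing a tail from every class that contains one. Acting in advance allows the completions to be done in batches.

**Algorithm 1:** Optimal tDBN from group tests

```
1 Compute and store all arcs 0 → i.
2 Sample each pair (j,i) independently with probability 1/g,
  and evaluate the sampled pairs.
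3 Run Edmonds' algorithm, selecting among the stored arcs.
  At the start, and after every g merges, hold a checkpoint:
4     Call (i,C) due if it has not been completed and its
      sampled tails meet at most g+1 classes.
5     Complete all due pairs (Algorithm 2).
6 Return the tDBN given by the arborescence and its witnesses.
```

At a checkpoint, we divide the nodes into $O(n/g)$ *blocks* of size at most $g$, each of which lies inside one class or is a union of classes. To do so, cut each class larger than $g/2$ into as few pieces as possible, and pack the other classes greedily.

**Algorithm 2:** Completing the due pairs

```
1 For each type C, split {i : (i,C) is due} into as few groups
  of size at most g as possible. For each group I:
2     Mark every class as unfound for every i in I.
3     For each block J:
4         I' ← {i in I : J meets a class unfound for i}
5         If Test(J,I',C) is positive, evaluate all pairs in J×I'.
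          For each arc j → i of type C so obtained, mark the
          class of j as found for i.
6         For each i in I with at least 8g² found classes, evaluate
          all n pairs (j,i) and remove i from I (an overflow).
```

**Theorem 1.** *Let $N\le c\log n$ and suppose that all tests are answered correctly. Then Algorithm 1 returns an optimal tDBN. It makes $\tilde O(n^2/g^2)$ tests and, with high probability, spends time $\tilde O(n^k/g)$ outside them.*

*Proof.* **Optimality.** Consider a selection for a class $Q$, a node $i\in Q$ and a type $C$. We claim that if $(i,C)$ has a tail outside $Q$, then it has a stored tail outside $Q$.

Suppose that $(i,C)$ has been completed. Algorithm 2 stored a tail from every class containing one, and merges preserve this property, so the claim holds. Otherwise, the sampled tails met at least $g+2$ classes at the last checkpoint. Each merge lowers this number by at most one. The sampled tails thus still meet two classes, and one of them is not $Q$.

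Reduced weights of non-root arcs depend only on head and type, and all root arcs are stored. Hence a best stored arc entering $Q$ is a best arc entering $Q$. The run is therefore a valid run of Edmonds' algorithm on the whole multigraph.

**Number of tests.** Fix a type. Each node is due at most once, and there are $O(n/g)$ checkpoints, so $O(n/g)$ groups are formed in total. Each is tested against $O(n/g)$ blocks. Over all types this gives $O(Wn^2/g^2)$ tests.

**Sampling and positive tests.** With high probability, $O(n^2/g)$ pairs are sampled. Every positive test finds a new class for some $i\in I'$. Indeed, if $J$ lies inside one class, that class is unfound for all of $I'$. If $J$ is a union of classes, no earlier block met any of them. A pair $(i,C)$ is credited in this way at most $8g^2$ times. Positive tests therefore cause at most $nW\cdot8g^2\cdot g^2=O(Wn^2/g)$ evaluations.

**Overflows.** The merges depend on the sample, so we bound the overflows for all merge sequences at once. There are at most $n^{2n}$ sequences that end in a single class, and the actual sequence is a prefix of one of them. Fix such a sequence and a type $C$. Call $i$ *bad* if, at some moment, the tails of $(i,C)$ meet at least $8g^2$ classes while its sampled tails meet at most $g+1$. Only bad nodes can overflow.

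Consider the last moment at which the tails meet at least $8g^2$ classes; if there is none, $i$ is not bad. This moment does not depend on the sample. The number of classes met by sampled tails never increases, so if $i$ is bad, this number is at most $g+1$ at that moment. Each class containing a tail contains a sampled tail with probability at least $1/g$, independently of the other classes. The expected number is thus at least $8g$, and Chernoff's bound shows that $i$ is bad with probability at most $e^{-g}$.

These events are independent for different $i$. With $b=\lceil4n\ln n/g\rceil$, the probability that some sequence and some type have $b$ bad nodes is at most

$$n^{2n}\,W\,2^n e^{-gb}\le W2^n n^{-2n}.$$

So, with high probability, overflows cause at most $Wbn=\tilde O(n^2/g)$ evaluations.

**Total time.** The evaluations take time $\tilde O(n^{p+2}/g)$ and store $\tilde O(n^2/g)$ arcs. Scanning these arcs at every selection and checkpoint takes time $\tilde O(n^3/g)$, which also covers the remaining bookkeeping. The root arcs take time $\tilde O(n^{p+1})$. Since $p\ge1$, all terms are $\tilde O(n^k/g)$. □

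### 3.2 COMPLEXITY ANALYSIS

We first answer the tests by the polynomial method of Alman and Williams (2015).

**Theorem 2.** *For all $p\ge1$ and $r\ge2$ there is $\gamma>0$ such that, for every $c\ge2$, an optimal tDBN on $N\le c\log n$ observations can be found with high probability in time*

$$\tilde O\!\left(n^{\,p+2-\gamma/(c\log^2c)}\right).$$

*Proof.* Let $\delta=\gamma/(c\log^2c)$, with $\gamma\le0.01$ to be chosen, and let $s=\lceil n^\delta\rceil$. By Theorem 1, it suffices to answer $\operatorname{Test}(J,I,C)$ in time $\tilde O(n^pg^2/s)$ with error probability at most $n^{-3}$.

The shape of $C$ determines $|S|$. There are $O(gn^p)$ *queries* $(i,S)$ with $i\in I$ and $S$ of that size. Encode each query by at most $RN$ bits, where $R=r^{p+1}$, indicating the joint state of $(X_i[t+1],S)$ in each observation.

Fix $j\in J$. Each cell of the table of $(X_i[t+1],X_j[t+1],S)$ is a sum of at most $N$ query bits, whose positions depend only on $j$ and the cell. For each cell, apply Fact 1(a), with error $1/(10Ks)$, to the condition that it equals the corresponding entry of $C$. Let $P_j$ be the product of these polynomials, made multilinear. For large $n$, its degree is at most

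$$\Delta=\Gamma\sqrt{c\delta}\,\log n=\frac{\beta\log n}{\log c},$$

where $\Gamma$ depends only on $p$ and $r$, and $\beta=\Gamma\sqrt\gamma$. Take $\gamma$ small enough that $\beta\le1$. The number $M$ of multilinear monomials of degree at most $\Delta$ is at most $(eRc\log n/\Delta)^\Delta$. Hence

$$\frac{\log M}{\log n}\le\frac{\beta}{\log c}\log\frac{eRc\log c}{\beta}\le\beta\left(2+\log\frac{eR}{\beta}\right).$$

The right side does not depend on $c$ and tends to $0$ with $\gamma$. Choose $\gamma$ so that $M\le n^{0.03}$ and each $P_j$ can be built in time $\tilde O(n)$.

Split $J$ into at most $m=\lceil g/s\rceil$ parts of size at most $s$. For each part, form $P=\sum_j\zeta_jP_j$, where $j$ ranges over the part and the $\zeta_j$ are independent uniform bits. On a fixed query, all the $P_j$ of the part are correct with probability at least $0.9$. Thus $P$ equals $1$ with probability at most $0.1$ if no $j$ in the part gives table $C$, and with probability at least $0.45$ otherwise.

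Evaluating every $P$ on every query is a product of an $O(gn^p)\times M$ matrix and an $M\times m$ matrix. For large $n$ we have $m\ge n^{0.18}$, so $M\le m^{0.17}$. Applying Fact 1(b) to $m$ rows at a time takes time $\tilde O(gn^pm)=\tilde O(n^pg^2/s)$. After $O(\log n)$ independent repetitions, the two cases are distinguished for all queries and parts with the required probability. □

For larger datasets, subsampling gives an approximate version.

**Corollary 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for any $N$ and with random access to the data, a tDBN whose LL score is within $\varepsilon nN$ of the optimum can be found with high probability in time $O(n^{p+2-\delta})$.*

*Proof.* Draw $\lfloor c\log n\rfloor$ observations with replacement. There are $O(n^k)$ cells over all families, and conditional entropy is uniformly continuous in the cell frequencies. For a large enough $c=c(p,r,\varepsilon)$, Hoeffding's inequality and a union bound show that, with high probability, no conditional entropy of a family changes by more than $\varepsilon/2$. Apply Theorem 2 to the subsample. □

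When $p$ is large compared with $c$ and $r$, almost the whole exponent can be removed.

**Theorem 3.** *There is an absolute constant $A$ such that an optimal tDBN on $N\le c\log n$ observations can be found in time*

$$O\!\left(n^{\,Acp\log r/\sqrt{\log(p+2)}}\right).$$

*For fixed $c$ and $r$, this exponent is $o(p)$.*

*Proof.* Fix a child $i$, an intra-slice parent $j$ or none, and a number $q$ of past parents with $1\le q\le p$. The case $q=0$ is immediate. We count, for every table, the sets $S$ of size $q$ that produce it.

Introduce Boolean variables encoding indices $v_1,\dots,v_q$ and an $N\times q$ matrix $Y$ of states. Number the cells of a table from $0$ to at most $K-1$. Let $e(h)$ be the cell determined by row $h$ of $Y$ together with the values of $i$ and $j$ in observation $h$. Put $\xi=2^{p\lceil\log n\rceil+1}>n^p$, and split the observations into $q$ groups of size at most $\lceil N/q\rceil$. Take the following functions, each defined to be zero on invalid encodings:

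- for each $a\le q$, the indicator that column $a$ of $Y$ is the data column of $X_{v_a}[t]$;
- for each $a<q$, the indicator that $v_a<v_{a+1}$;
- for each group $G$ of observations, the function $\prod_{h\in G}\xi^{(N+1)^{e(h)}}$.

There are fewer than $3p$ functions. Once $\log n\ge p$, each depends on $B=O(c\log r\log n)$ variables, with an absolute constant. The assignments satisfying all the indicators correspond bijectively to the sets $S$. Writing $C^S$ for the table produced by $S$, the sum of products is

$$Z=\sum_{|S|=q}\xi^{\sum_eC^S_e(N+1)^e}.$$

Distinct tables give distinct exponents, all below $(N+1)^K$, and there are fewer than $\xi$ sets. So the digits of $Z$ in base $\xi$ are the desired counts.

Compute $Z$ by Fact 2, modulo $\xi^{(N+1)^K}$. This modulus is a power of two with $\tilde O(1)$ bits. Choose a table of highest score among those with a nonzero count. Recover a set producing it by fixing the bits of the $v_a$ one at a time, with $O(\log n)$ further computations of the same kind.

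Doing this for all $i$, $j$ and $q$ gives the best arc between every two nodes, and Edmonds' algorithm finishes the task. The total time is $\tilde O(n^2)\cdot2^{O(pB/\sqrt{\log(p+2)})}$, including the tabulation of the functions. This has the stated form. □

We now drop the restriction on $N$.

**Theorem 4.** *For every $\eta>0$, an optimal tDBN can be found deterministically in time $O(n^{k+\eta}+Nn^{k-\kappa+\eta})$. Moreover, there is $\nu$ such that time $O(Nn^{\lceil k/2\rceil+\eta})$ suffices whenever $N\ge n^\nu$.*

*Proof.* Let $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$, so that $\kappa=ab/(a+b)$. Form a matrix with one row for each $a$-tuple of (data column, state) pairs and one column for each observation. An entry is $1$ if the observation satisfies all $a$ conditions, and $0$ otherwise. Form the analogous matrix for $b$-tuples. Since repetitions within a tuple are allowed, the product of the first matrix and the transpose of the second contains every cell of every family.

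Compute this product in batches of $\lceil n^\kappa\rceil$ observations. Fact 3 gives $\omega(a,\kappa,b)=k$, so each batch takes time $O(n^{k+\eta})$. Scoring the families and finding the arborescence take a further $O(n^k)$ steps. This proves the first bound.

For large $\nu$, Fact 3 gives $\omega(a,\nu,b)=\nu+a$ if $a>b$, and $\omega(a,\nu,b)\le\nu+a+a^2/(4\nu)$ if $a=b$. Batches of $\lceil n^\nu\rceil$ observations then give the second bound. □

For example, with $p=2$ and $N=n$, the bound falls from $O(n^6)$ to $n^{4+o(1)}$.

### 3.3 EXTENSIONS TO SEVERAL TRANSITIONS AND HIGHER ORDER

In a stationary model, the observations of all transitions are pooled and the theorems apply unchanged. In a non-stationary model with $T$ transitions, each transition is treated separately, and the condition $N\le c\log n$ is needed only for each transition on its own. Repeating the randomized algorithm $O(\log(2T))$ times per transition, with a time limit, and keeping the best result controls the overall error. A fixed Markov order multiplies the number of past attributes by a constant and changes none of the exponents.

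## 4 HARDNESS RESULTS

In the $k$-orthogonal vectors problem ($k$-OV), we are given sets $U_1,\dots,U_k\subseteq\{0,1\}^d$ of size $m$. We must decide whether some choice of $u_a\in U_a$ makes

$$\langle u_1,\dots,u_k\rangle=\sum_{h=1}^d\prod_{a=1}^ku_a(h)$$

equal to zero. The $k$-OV conjecture states that no randomized algorithm does this in time $m^{k-\delta}d^{O(1)}$ for any $\delta>0$ (see, e.g., arXiv:2612.20017, Conjecture 6). To our knowledge, it remains open.

### 4.1 A MATCHING LOWER BOUND

**Theorem 5.** *Let $p\ge1$ and $k=p+2$. From a $k$-OV instance one can build, in randomized time $O(m(d+\log m))$, a binary dataset with $n=(p+1)m$ and $N=O(d+\log m)$ that has the following property with probability at least $1-1/m$. In every optimal tDBN, under LL or MDL, some family identifies a tuple minimizing $\langle u_1,\dots,u_k\rangle$.*

*Proof.* **Construction.** Each $u\in U_a$ gives a column with entries $\pm1$, said to belong to group $a$. Slice $t$ consists of the columns of groups $1,\dots,p+1$. Slice $t+1$ consists of $p$ copies of each column of group $p+1$, called *hubs*, and the columns of group $k$, called *targets*. Both slices have $(p+1)m$ attributes.

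We first define base values on two kinds of base rows. There are $L_1=2^kd$ *signal rows* $(h,F)$, where $h\le d$ and $F\subseteq\{1,\dots,k\}$. A vector $u\in U_a$ has base value $2u(h)-1$ if $a\in F$, and $1$ otherwise. For $a=k$, these values are then negated. Take one vector from each group. Since $\prod_a(1+(2u_a(h)-1))=2^k\prod_au_a(h)$, the products of their base values sum to $-2^k\langle u_1,\dots,u_k\rangle$ over the signal rows.

There are also $L_0$ *background rows*, where $L_0$ is the least multiple of $4$ that is at least $\max\{100L_1,864\ln m\}$. On these, every column other than a target has base value $1$. Divide the background rows into quadruples. Each target independently has base value $-1$ at one random position of each quadruple, and $1$ elsewhere.

Two targets choose different positions in a quadruple with probability $3/4$. By Hoeffding's inequality, they do so in at least two thirds of the quadruples, except with probability $e^{-L_0/288}\le m^{-3}$. We may therefore assume that any two targets disagree on between $1/3$ and $1/2$ of the background rows.

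For each base row and each $z\in\{\pm1\}^k$ with $\prod_az_a=1$, create one observation, in which the base values of group $a$ are multiplied by $z_a$. Thus $N=2^{k-1}(L_0+L_1)$. Under the empirical distribution, any $k-1$ coordinates of $z$ are independent, uniform, and independent of the base row.

**Parents of a target.** Call a parent set of a target *full* if it meets all the groups $1,\dots,p+1$. A full set consists of one past attribute from each of the first $p$ groups and one hub. Its values are independent of the base row, and the target equals their product times the product of the $k$ base values. With $H_2$ the binary entropy function, the conditional entropy of the target is therefore $H_2(\pi)$, where

$$\pi=\frac{L_0/4+L_1/2+2^{k-1}\langle u_1,\dots,u_k\rangle}{L_0+L_1}\le\frac{26}{101}.$$

This entropy is below $0.83$ and increases strictly with $\langle u_1,\dots,u_k\rangle$.

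A set that is not full misses some group $a\le p+1$. On background observations, its members other than targets are functions of the signs $z_b$ with $b\notin\{a,k\}$. They are thus jointly independent of $z_k$ and the base row, and hence of all targets. The set contains at most one target. So the conditional entropy on background observations is $1$ if it contains none, and at least $H_2(1/3)$ if it contains one. Since conditioning cannot increase entropy, the conditional entropy on the whole dataset is at least $\frac{100}{101}H_2(1/3)>0.90$.

Every full set therefore beats every other set by more than $0.07N$ under LL. The MDL penalty is the same for all full sets. It is at most $2^p\log N\le2^p\sqrt N<0.04N$, because $N\ge101\cdot2^{2p+3}$. Under either score, the best parent sets of a target are exactly the full sets of least inner product.

**Global optimality.** Modify an optimal tDBN in two ways. First, if a hub has a target as a parent, replace its parent set by its own copy in slice $t$. Its LL term becomes $0$ and its penalty does not grow. Second, give every target a best full set. The hubs now form a forest and the targets are leaves, so the result is a tDBN. No local score has decreased. By optimality, every target already had a best full set, and the best of these $m$ families gives the required tuple.

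For the spanning variant, keep the old root if it was a hub, and otherwise make one modified hub the root. Give the other modified hubs this root as an additional parent. Each of them then has LL term $0$ and penalty $2\log N$. Previously it had either at least two parents, or only a target parent and hence LL term $-N$. Again no local score decreases, and the same conclusion follows. □

It follows that, under the $k$-OV conjecture, no algorithm finds an optimal tDBN in time $n^{p+2-\delta}N^{O(1)}$. Nor is time $O(n^{p+2-\delta})$ possible on datasets with $N\le n^\nu$, for any fixed $\nu>0$. Such an algorithm would handle $k$-OV for $d\le m^{\nu/2}$, and for larger $d$ brute force already takes time $d^{O(1)}$. Together with Theorem 4, the conjecture thus makes the optimal exponent exactly $p+2$ for every $0<\nu\le\kappa$.

### 4.2 AN EQUIVALENCE

The saving in Theorem 2 shrinks as $c$ grows. The next result identifies exactly what a uniform saving would require, and it assumes no conjecture.

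**Theorem 6.** *Fix $p\ge1$ and let $k=p+2$. For bounded-error randomized algorithms, the following are equivalent.*

1. *There is $\delta>0$ such that, for every $c$, $k$-OV with $d\le c\log m$ can be solved in time $O(m^{k-\delta})$.*
2. *There is $\delta>0$ such that, for all $c$ and $r$ and every score as in Section 2, an optimal tDBN with $N\le c\log n$ can be found in time $O(n^{k-\delta})$.*
3. *Statement 2 holds for binary attributes and at least one of the scores LL and MDL.*

*Proof.* Statement 2 implies statement 3, which implies statement 1 by Theorem 5. Assume statement 1, with $\delta\le1$. We answer $\operatorname{Test}(J,I,C)$ by guessing partial counts, in the manner of Chen and Williams (2019).

Cut the past attributes into consecutive intervals of size $g$, the last possibly shorter. There are $O(n^{p-1}g)$ sets $S$ with fewer than $p$ members or with two members in one interval. Checking them directly against $J\times I$ takes time $\tilde O(n^{p-1}g^3)=\tilde O(n^p)$. Every other set is covered by one of the $O((n/g)^p)$ increasing $p$-tuples of intervals. Fix such a tuple. Together with $I$ and $J$, it gives $k$ lists of at most $g$ columns, one list for each position in a family.

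Cut the observations into $q=\lceil N/\ell\rceil$ chunks of length at most $\ell$. A *profile* is a sequence of tables $(C_1,\dots,C_q)$, one for each chunk. There are at most $(\ell+1)^{Kq}$ profiles, which is $O(n^{\delta/60})$ for a large enough constant $\ell$.

For each profile with sum $C$, build a $k$-OV instance. Its coordinates are the pairs $(h,Y)$, where $Y$ is a matrix of states with $k$ columns, with one row for each observation of chunk $h$, and with a table different from $C_h$. A column in the $a$-th list has a $1$ in coordinate $(h,Y)$ exactly when its restriction to chunk $h$ equals column $a$ of $Y$.

For any choice of $k$ columns and any chunk, exactly one matrix of states agrees with all of them. The chosen vectors are therefore orthogonal if and only if the table of chunk $h$ is $C_h$ for every $h$. Hence the lists contain a family with table $C$ if and only if one of these instances has a solution.

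The dimension is at most $qr^{\ell k}=O(\log g)$. By statement 1 and repetition, each instance can be solved in time $\tilde O(g^{k-\delta})$ with error below any prescribed inverse polynomial in $n$. One test thus takes time $\tilde O(n^{p+\delta/60}g^{2-\delta})$. By Theorem 1, the total time is

$$\tilde O\!\left(n^{k+\delta/60}g^{-\delta}+n^k/g\right)=O(n^{k-\delta/6}).$$

The saving $\delta/6$ does not depend on $c$, $r$ or the score, which proves statement 2. □

## 5 CONCLUSION

With logarithmically many observations, an optimal tDBN can be found polynomially faster than its candidate families can be listed, and the exponent can be made sublinear in the number of parents. With up to about $n^{(p+2)/4}$ observations, the exponent $p+2$ is attainable, and lowering it would refute the $(p+2)$-orthogonal vectors conjecture.

These results are asymptotic. The algorithms rely on algebraic routines with large constants, Theorem 3 helps only for very large $p$, and we make no claim about practical speed. It remains open whether the cost per observation on very large datasets can be brought polynomially below $n^{\lceil(p+2)/2\rceil}$.
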